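# The Price of a Slot: Cumulative Regret in MOBO-CAPS with Matérn Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Bayesian optimization with cardinality-aware Pareto selection (MOBO-CAPS) seeks $M$ solutions of maximal hypervolume. Its known guarantee, for the batched algorithm CHO-UCB, comes from a cumulative regret bound that grows linearly in $M$. We show that the optimal cumulative regret instead falls with $M$, and we determine how. We consider $K\ge2$ noise-free objectives on $[0,1]^d$ in a Matérn RKHS ball of smoothness $\nu\ge1/2$, with a nonpositive reference point and one uncharged initial batch. For $\nu<d$, the minimax cumulative regret over $T$ rounds has order

$$T\cdot\min\Big\{MT,\ M+T+\big(M^{1+1/p}\,T\big)^{d/(d+\nu)}\Big\}^{-\nu/d},\qquad p=\min\{d,K-1\}.$$

We also find the order for $\nu>d$, and the order up to a logarithm for $\nu=d$. The rate arises because diverting one of the $M$ slots to exploration costs order $M^{-1-1/p}$ in the worst case. The same price governs the trade-off between cumulative and simple regret. A modification of CHO-UCB attains these bounds. With Gaussian noise and $T\ge M^{2\nu/d}$, analogous results hold up to a factor $\sqrt{\log(2MT)}$.

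## 1 Introduction

Multi-objective optimization often ends with a short list of designs. Wang, Branke and Poloczek (2026) formalized the search for the best list of length $M$ as MOBO-CAPS. Their batched CHO-UCB algorithm evaluates, in each round, the $M$ solutions with the largest optimistic hypervolume. They bound its simple regret by its average regret. For Matérn kernels with $1/2<\nu<d$, their proof gives cumulative regret $\tilde O(MT^{1-\nu/d})$. Cumulative regret also matters in its own right whenever each batch is put to use, as with a product range that is revised every season.

However, this analysis treats $M$ only as a source of error. A batch is also an experiment with $M$ evaluations, so a larger $M$ should speed up learning. The obstacle is that a slot spent on exploration no longer covers its part of the Pareto front. It is therefore unclear how many of the $MT$ evaluations an algorithm can afford to use.

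In this paper, we answer that question for Matérn objectives on a cube, with a nonpositive reference point and an uncharged initial batch. As an example, take two noise-free objectives, $d=5$, and the Matérn-5/2 kernel. The known bound is $\tilde O(M\sqrt T)$, whereas the minimax cumulative regret has order

$$\sqrt{T/M}\quad(T\le M),\qquad (T/M)^{2/3}\quad(M\le T\le M^4),\qquad \sqrt T\quad(T\ge M^4).$$

We make four contributions. First, we determine the worst-case price of a slot. Second, we prove that every algorithm must pay this price in cumulative regret in order to reduce its simple regret. Third, we give a variant of CHO-UCB that matches the lower bounds without knowing the price, up to constants if $\nu\ne d$. Finally, we extend the results to Gaussian noise when $T\ge M^{2\nu/d}$, up to the square root of a logarithm.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 presents the algorithm and the theorems, Section 5 draws their consequences, and Section 6 concludes. All proofs are in Appendix B.

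## 2 Literature Review

For one noise-free Matérn objective, Bull (2011) proved that the minimax simple regret after $n$ evaluations has order $n^{-\nu/d}$. We use his technique of hiding a bump, and its noisy counterpart from Scarlett et al. (2017). Iwazaki (2025) proved the uncertainty bounds on which the analysis of CHO-UCB rests. Logarithm-free bounds of this kind appear in Wenzel et al. (2023) and Vazquez and Petit (2026). Our Lemma B.5 is such a bound and is not new. Liu (2026) showed that single-objective GP-UCB has bounded regret at $\nu=d$.

Most work on batched optimization charges every member of a batch separately (Desautels et al., 2014; Takeno and Iwazaki, 2026). Contal et al. (2013) also score a batch by its best member, and they combine one UCB point with pure exploration. We borrow this combination. With one objective, all slots but one are free. With several objectives they are not, and the algorithm must decide how many to release.

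Seldin et al. (2014) studied bandits in which extra observations are sold at a given price, which leads to $T^{2/3}$ regret. Our middle regime has the same mechanism, but our price is unknown to the learner and is set by the geometry of the front. Bubeck et al. (2011) showed that low cumulative regret limits simple regret in finite-armed bandits.

For hypervolume, Zhang (2024) studied the rate at which finitely many points approximate a whole front. Gutowski et al. (2026) studied optimistic selection of hypervolume-scored slates from finitely many arms, and Shi (2026) studied multi-objective bandits with several probes per round. We know of no earlier result that determines how the optimal cumulative regret against the best $M$-set depends on $M$.

## 3 Problem Statement

For a finite $Y\subset\mathbb R^K$, let $\mathrm{HV}(Y)$ be the volume of the union of the boxes $\{z:z_{\rm ref}\preceq z\preceq y\}$ over $y\in Y$. Sets of solutions may contain repetitions, and a *batch* is a set of size $M$. For $\mathbf f=(f_1,\dots,f_K)$, write

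$$H_{\mathbf f}(X)=\mathrm{HV}(\mathbf f(X)),\qquad V_m(\mathbf f)=\max_{|X|=m}H_{\mathbf f}(X).$$

The *gap* of a batch $X$ is $V_M(\mathbf f)-H_{\mathbf f}(X)$.

**Assumption 3.1 (Matérn objectives).** The domain is $\mathcal X=[0,1]^d$, the number of objectives is $K\ge2$, and $z_{\rm ref}\preceq0$. The known kernel $k$ is Matérn with smoothness $\nu\ge1/2$, fixed length scale, and $k(x,x)=1$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$. For a known $B>0$, the objectives belong to
$$\mathcal F=\{\mathbf f:\|f_i\|_{\mathcal H}\le B\text{ for all }i\}.$$

This assumption holds throughout. A possibly randomized algorithm chooses batches $X_0,X_1,\dots,X_T$ and observes $\mathbf f(X_t)$ after round $t$. Observations are exact except in Section 4.3. The algorithm then recommends a batch $\hat X$.

Round $0$ is the initial design and is not charged. Let $r_t$ be the gap of $X_t$. The cumulative regret is $R_T=\sum_{t=1}^Tr_t$, and the simple regret $s_T$ is the gap of $\hat X$. With exact observations, an algorithm can recommend its best batch. Lower bounds on $s_T$ therefore also apply to the simple regret $\min_tr_t$ of Wang et al. (2026).

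The positive constants $c,C$ may change from line to line. They, and the constants hidden in $\asymp$, depend only on $d,K,k,B,z_{\rm ref}$ and the noise level. All statements are uniform in $M,T\ge1$.

## 4 Proposed Approach

An algorithm can release $j$ slots for exploration by playing a good set of size $M-j$. We classify problems by what this costs.

**Definition 4.1 (Slot price).** For $\lambda>0$, let $\mathcal F_\lambda$ consist of those $\mathbf f\in\mathcal F$ with
$$V_M(\mathbf f)-V_{M-j}(\mathbf f)\le\lambda j\quad\text{for all integers }0\le j\le M/2.$$

**Proposition 4.2 (Worst-case price).** Let $p=\min\{d,K-1\}$. There is a constant $C_1$ such that $\mathcal F_{\lambda_M}=\mathcal F$ for $\lambda_M=C_1M^{-1-1/p}$.

Lemma B.3 shows that the exponent is sharp. We state our results for every $0<\lambda\le\lambda_M$. Taking $\lambda=\lambda_M$ gives the whole RKHS ball.

Put $\alpha=\nu/d$ and define

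$$\Psi_\lambda(T,R)=\min\{MT,\ M+T+R/\lambda\},\qquad N_\lambda(T)=\min\{MT,\ M+T+(T/\lambda)^{1/(1+\alpha)}\}.$$

The quantity $\Psi_\lambda$ counts the exploratory evaluations that a regret budget $R$ allows: $M$ in the initial design, one free evaluation per round, and $R/\lambda$ purchased ones. The quantity $N_\lambda$ is this count when the cost of $n$ purchases, $\lambda n$, balances the estimation loss $Tn^{-\alpha}$.

### 4.1 A Lower Bound for All Algorithms

**Theorem 4.3 (Noise-free trade-off).** Let $0<\lambda\le\lambda_M$. There is a problem $\mathbf f^0\in\mathcal F_\lambda$, independent of $T$, such that every algorithm with $\mathbb E_{\mathbf f^0}R_T\le R$ satisfies
$$\sup_{\mathbf f\in\mathcal F_\lambda}\mathbb E_{\mathbf f}\,s_T\ \ge\ c\,\Psi_\lambda(T,R)^{-\alpha}.$$

The problem $\mathbf f^0$ has a plateau, which deserves exactly one slot, and a separate $p$-dimensional front, which deserves all the others. A small bump can be hidden anywhere on the plateau. Every additional slot used to search for it leaves a hole of volume at least $c\lambda$ in the front.

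### 4.2 CHO-UCB with Released Slots (CHO-UCB-RS)

CHO-UCB-RS starts each round from the batch that CHO-UCB would choose. It lowers the cardinality for as long as the loss in optimistic hypervolume stays below a multiple of the confidence width, plus a tolerance $\eta\ge0$. The released slots go to solutions of maximal posterior variance. With $\eta=0$, the algorithm spends on exploration about as much as its uncertainty may already cost it. It does not use $\lambda$. Appendix A gives the pseudocode.

**Theorem 4.4 (Noise-free regret of CHO-UCB-RS).** For all $\eta\ge0$, $\lambda>0$ and $\mathbf f\in\mathcal F_\lambda$,
$$R_T\le\eta T+C\sum_{t=1}^TN_\lambda(t)^{-\alpha},\qquad s_T\le C\,\Psi_\lambda(T,\eta T)^{-\alpha}.$$

The proof shows that a round with a large confidence width releases many slots. Only a limited number of evaluations can have large posterior variance, so such rounds are rare.

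Let $R^*_\lambda(M,T)$ be the infimum over algorithms of $\sup_{\mathbf f\in\mathcal F_\lambda}\mathbb E_{\mathbf f}R_T$. The two theorems combine into our main result.

**Theorem 4.5 (Noise-free minimax regret).** Let $0<\lambda\le\lambda_M$ and
$$\Phi=\max_{1\le t\le T}\,t\,N_\lambda(t)^{-\alpha}.$$
Let $\Lambda=1$ if $\nu\ne d$, and $\Lambda=1+\log T$ if $\nu=d$. There is a constant $C_2$ for which the following hold.

1. We have $c\,\Phi\le R^*_\lambda(M,T)\le C_2\Lambda\Phi$, and CHO-UCB-RS with $\eta=0$ attains the upper bound. If $\nu<d$, then $\Phi=TN_\lambda(T)^{-\alpha}$.
2. Let $R\ge2C_2\Lambda\Phi$. Among algorithms with expected cumulative regret at most $R$ throughout $\mathcal F_\lambda$, the best worst-case expected simple regret is $\asymp\Psi_\lambda(T,R)^{-\alpha}$. CHO-UCB-RS with $\eta=R/(2T)$ attains it.

### 4.3 Noisy Observations

Suppose now that every observed objective value carries independent $\mathcal N(0,\varsigma^2)$ noise, with $\varsigma>0$ fixed and known. In this subsection we put $\alpha=\nu/(2\nu+d)$, also in the definition of $N_\lambda$.

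**Theorem 4.6 (Noisy minimax regret).** Let $0<\lambda\le\lambda_M$ and $T\ge M^{2\nu/d}$. If an algorithm has worst-case expected cumulative regret $R$ and worst-case expected simple regret $s$ on $\mathcal F_\lambda$, then
$$R\ge c\,TN_\lambda(T)^{-\alpha},\qquad s\ge c\,\Psi_\lambda(T,R)^{-\alpha}.$$
Conversely, for each $\eta\ge0$ there is an algorithm that uses $T$ but not $\lambda$ and satisfies, throughout $\mathcal F_\lambda$,
$$\mathbb ER_T\le\eta T+C\sqrt{\log(2MT)}\;TN_\lambda(T)^{-\alpha},\qquad \mathbb Es_T\le C\sqrt{\log(2MT)}\;\Psi_\lambda(T,\eta T)^{-\alpha}.$$

## 5 Evaluation of the Bounds

We return to exact observations and the whole ball $\mathcal F$. When $p\nu<d$, comparing the terms of $N_{\lambda_M}(T)$ gives three regimes.

| Horizon | Exploratory slots per round | Minimax cumulative regret |
|---|---|---|
| $T\le M^{d/(p\nu)-1}$ | order $M$ | $M^{-\nu/d}\,T^{1-\nu/d}$ |
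| in between | falling from $M$ to $1$ | $M^{-(1+1/p)\nu/(d+\nu)}\,T^{d/(d+\nu)}$ |
| $T\ge M^{(1+1/p)d/\nu}$ | order $1$ | $T^{1-\nu/d}$ |

In this range, the cumulative bound of Wang et al. (2026) exceeds the optimum by a factor between $M$ and $M^{1+\nu/d}$, apart from logarithms. In the middle regime, regret grows with a larger power of $T$ than in either outer regime. It is also the only regime whose rate has an exponent that depends on the number of objectives.

Theorem 4.3 also limits parallel speed-up. Fix $M$, and take any algorithm with $\mathbb ER_T=o(T)$ on each problem in $\mathcal F$. For its regret $R$ on $\mathbf f^0$, we have $\Psi_{\lambda_M}(T,R)/T\to1$. Hence
$$\liminf_{T\to\infty}\ T^{\nu/d}\sup_{\mathbf f\in\mathcal F}\mathbb E_{\mathbf f}s_T\ \ge\ c,$$
with $c$ independent of $M$. A no-regret algorithm thus eventually gets the benefit of only $O(T)$ of its $MT$ evaluations. For large $M$ and $T$, simple regret $O((MT)^{-\nu/d})$ requires average regret $\Omega(M^{-1/p})$. The tolerance $\eta=M^{-1/p}$ suffices to reach that simple regret.

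**Methodological caveats.** If round $0$ is charged, the lower bounds remain valid and the cumulative upper bounds gain an additive constant. They then match whenever the stated rate is at least a constant. Like the analysis of CHO-UCB, ours assumes exact acquisition maximization. CHO-UCB-RS may solve up to $M$ collective maximization problems per round.

**Limitations.** A factor $1+\log T$ remains at $\nu=d$. With noise, we prove no lower bound for $T<M^{2\nu/d}$, and we make no claim that the algorithm is computationally efficient. We do not track the dependence of constants on $K$ and $d$, and we report no experiments.

## 6 Conclusion

For Matérn objectives, the cardinality constraint in MOBO-CAPS acts as a price on exploration, of worst-case order $M^{-1-1/p}$ per evaluation. In the noise-free setting with $\nu\ne d$, this price determines the minimax cumulative regret and its trade-off with simple regret. Releasing slots makes CHO-UCB optimal for both. The critical smoothness, short noisy horizons, and indicators other than hypervolume remain open.

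## References

- B. Awerbuch and R. Kleinberg (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
- M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- S. Bubeck, R. Munos and G. Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*.
- A. Bull (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- E. Contal, D. Buffoni, A. Robicquet and N. Vayatis (2013). Parallel Gaussian process optimization with upper confidence bound and pure exploration. arXiv:1304.5350.
- T. Desautels, A. Krause and J. Burdick (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*.
- N. Gutowski, F. Chhel, A. Letard and S. Lamprier (2026). Top-$k$ Pareto bandits: hypervolume regret for multi-objective slate selection. arXiv:2607.26273.
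- S. Iwazaki (2025). Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits.
- Z. Li and J. Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Y. Liu (2026). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
- C. Papadimitriou and M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- J. Scarlett, I. Bogunovic and V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.
- M. Shi (2026). Probe-then-commit multi-objective bandits: theoretical benefits of limited multi-arm feedback. arXiv:2602.03175.
- S. Takeno and S. Iwazaki (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
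- Vazquez and Petit (2026). Lemma 4.2 and Proposition 6.2, as quoted by Liu (2026).
- H. Wang, J. Branke and M. Poloczek (2026). MOBO-CAPS: multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999.
- T. Wenzel, G. Santin and B. Haasdonk (2023). Analysis of target data-dependent greedy kernel algorithms. *Constructive Approximation*.
- Q. Zhang (2024). Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*.

## A Algorithm Pseudocode

In each round, $\mu$ and $\sigma$ denote the noise-free GP posterior mean vector and standard deviation, given all earlier rounds. Put
$$\mathrm{UCB}=\mu+B\sigma\mathbf 1,\qquad \sigma(Y)=\max_{x\in Y}\sigma(x),\qquad D=2B+\|z_{\rm ref}\|_\infty,\qquad\gamma=2BKD^{K-1}.$$

*Uncertainty sampling* picks solutions one at a time. Each maximizes the posterior standard deviation over $\mathcal X$, given the earlier rounds and the solutions already picked by this rule in the current round. This requires no new objective values.

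**Algorithm 1 (CHO-UCB-RS with tolerance $\eta$).** Choose $X_0$ by uncertainty sampling. For $t=1,\dots,T$:

1. For each $m$ needed below, let $Y_m$ maximize $\mathrm{HV}(\mathrm{UCB}(Y))$ over $|Y|=m$, and let $U_m$ be the maximum.
2. Set $m\leftarrow M$ and $w\leftarrow\sigma(Y_M)$.
3. While $m>1$ and $U_M-U_{m-1}\le2\gamma w+\eta$, set $m\leftarrow m-1$ and then $w\leftarrow\max\{w,\sigma(Y_m)\}$.
4. Put $w_t=w$ and $j_t=M-m$. Evaluate the batch $X_t$ formed by $Y_m$ and $j_t$ solutions from uncertainty sampling.

Recommend the set $Y_M$ from a round with the smallest $w_t$.

## B Proofs

We use two standard facts.

- The space $\mathcal H$ consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Its norm is equivalent to the smallest Sobolev norm of an extension (Bull, 2011, Lemmas 1–3).
- For $\mathbf f\in\mathcal F$ we have $|f_i|\le B$. With exact observations, we also have $|\mu_i|\le B$, $\sigma\le1$ and $|f_i-\mu_i|\le B\sigma$ (see Wang et al., 2026, Appendix B).

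### B.1 The Price of a Slot

**Lemma B.1 (Shifts).** Let $Y,Y'\subset(-\infty,2B]^K$ be finite, and let $\delta\ge0$. If every $y\in Y$ satisfies $y\preceq y'+\delta\mathbf 1$ for some $y'\in Y'$, then $\mathrm{HV}(Y)\le\mathrm{HV}(Y')+KD^{K-1}\delta$.

*Proof.* Take the part of the region dominated by $Y$ in which $z\succeq z_{\rm ref}+\delta\mathbf 1$. Its translate by $-\delta\mathbf 1$ lies in the region dominated by $Y'$. The remainder lies in $K$ slabs, each of volume at most $\delta D^{K-1}$. ∎

The next lemma combines the grid argument of Papadimitriou and Yannakakis (2000) with adaptive partitioning in the style of Birman and Solomjak (1967).

**Lemma B.2 (Nets).** Let $\mathbf f\in\mathcal F$ and $0<\delta\le1$. Every finite $X\subset\mathcal X$ has a subset $X'$ with $|X'|\le C_0\delta^{-p}$ such that each $x\in X$ satisfies $\mathbf f(x)\preceq\mathbf f(x')+\delta\mathbf 1$ for some $x'\in X'$. Here $C_0$ is a constant.

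*Proof.* Suppose $p=K-1$. Partition $[-B,B]^{K-1}$ into at most $C\delta^{-p}$ cells of side at most $\delta$. Group the solutions by the cell that contains their first $K-1$ objective values. From each group, keep a solution with the largest last objective.

Suppose $p=d$. Since $\nu\ge1/2$, Sobolev embedding gives
$$H^{\nu+d/2}(\mathbb R^d)\subset H^{(d+1)/2}(\mathbb R^d)\subset W^{1,2d}(\mathbb R^d),$$
so $\sum_i\int_{\mathcal X}|\nabla f_i|^{2d}\le C$. By Morrey's inequality, the oscillation of $f_i$ on a cube $E$ of side $h$ is at most $Ch^{1/2}\|\nabla f_i\|_{L^{2d}(E)}$.

Call a dyadic cube *bad* if some $f_i$ oscillates on it by more than $\delta$. A bad cube of side $h$ satisfies $\sum_i\int_E|\nabla f_i|^{2d}\ge c\delta^{2d}h^{-d}$. The number of such cubes is therefore at most $\min\{h^{-d},Ch^d\delta^{-2d}\}$. Summing over dyadic $h$ gives at most $C\delta^{-d}$ bad cubes in total.

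Starting from $\mathcal X$, split bad cubes until none remains. This produces at most $C\delta^{-d}$ cubes. Keep one member of $X$ from each cube that meets $X$. ∎

**Proof of Proposition 4.2.** Let $X$ be an optimal batch. There is $X'\subset X$ with
$$|X'|\le M/2,\qquad H_{\mathbf f}(X)-H_{\mathbf f}(X')\le CM^{-1/p}.$$
For $M\ge2C_0$, this follows from Lemmas B.1 and B.2 with $\delta=(2C_0/M)^{1/p}$. For smaller $M$, take $X'=\emptyset$ and use $H_{\mathbf f}(X)\le D^K$.

Given $j\le M/2$, delete $j$ uniformly random members of $X\setminus X'$. Consider a point of objective space that is dominated by $\mathbf f(X)$ but not by $\mathbf f(X')$, and fix one member of $X$ that dominates it. The point is lost only if that member is deleted, which has probability at most $2j/M$. The expected loss of hypervolume is thus at most $2CjM^{-1-1/p}$, and some choice of deletions does at least as well. ∎

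### B.2 Hard Instances

Let $P=[0,1/4]^d$. For an integer $L\ge1$, divide $P$ into $J=L^d$ equal cubes, with interiors $P_1,\dots,P_J$.

**Lemma B.3 (Plateau and front).** There are constants $c_0,c_1,c_2>0$ with the following property. For each $0<\lambda\le\lambda_M$ there is $\mathbf f^0\in\mathcal F_\lambda$, and for each $L$ there are $\mathbf f^1,\dots,\mathbf f^J\in\mathcal F_\lambda$, such that, with $\epsilon=c_0L^{-\nu}$:

- (a) Under $\mathbf f^0$, a batch with $j$ members in $P$ has gap at least $c_1\lambda(j-1)$.
- (b) The problems $\mathbf f^i$ and $\mathbf f^0$ differ only on $P_i$, only in the first objective, and by at most $\epsilon$.
- (c) Under $\mathbf f^i$, a batch with no member in $P_i$ has gap at least $c_2\epsilon$.

*Proof.* **Construction.** Let $G=[3/4,1]^d$. Choose smooth functions $\chi_P,\chi_G:\mathbb R^d\to[0,1]$ with disjoint compact supports, equal to $1$ on $P$ and on $G$ respectively.

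Let $\Delta=\{u\in\mathbb R_{\ge0}^{p+1}:\sum_lu_l=1\}$. Since $p\le d$, we can define a smooth map $u:\mathbb R^d\to\Delta$ by
$$u_l(x)=\cos^2(2\pi x_l)\prod_{l'<l}\sin^2(2\pi x_{l'})\quad(l\le p),\qquad u_{p+1}(x)=\prod_{l'\le p}\sin^2(2\pi x_{l'}).$$
It maps $G$ onto $\Delta$. Since $p+1\le K$, for $0<\kappa\le1$ we can define
$$g(u)=\big(u_1/2,\ 1+\kappa u_2,\ u_3,\dots,u_{p+1},\ 1,\dots,1\big)\in\mathbb R^K,$$
$$\mathbf f^0(x)=b\,\chi_P(x)\mathbf 1+b\,\chi_G(x)\,g(u(x)).$$
Fix the constant $b>0$ so small that every component has norm at most $B/2$, for all $\kappa\le1$.

Fix a smooth bump with values in $[0,1]$, maximum $1$, and compact support in the open unit cube. Let $\phi_i$ be its rescaled copy on $P_i$. Sobolev scaling gives $\|\phi_i\|_{\mathcal H}\le CL^\nu$. For small enough $c_0$, the problems
$$\mathbf f^i=\mathbf f^0+\epsilon\,\phi_i\cdot(1,0,\dots,0)$$
therefore lie in $\mathcal F$. They satisfy (b).

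**Optimal values.** Put $v=\prod_l(b-z_{{\rm ref},l})$ and $c_2=\prod_{l\ge2}(b-z_{{\rm ref},l})$. All points $bg(u)$ are dominated by $b(1/2,1+\kappa,1,\dots,1)$. Fix a constant $\kappa_0\in(0,1]$ such that the box of this point has volume at most $v$ when $\kappa\le\kappa_0$, and assume $\kappa\le\kappa_0$ from now on.

Let $W_m$ be the largest volume that the boxes of $m$ points $bg(u)$, with $u\in\Delta$, can cover within the half-space $\{z_2>b\}$. In particular, $W_0=0$. Changing $\kappa$ only stretches this half-space in the second coordinate, so $W_m$ is proportional to $\kappa$. Outside the half-space, the box of $bg(u)$ lies in the box of $b\mathbf 1$.

We claim that, for $m\ge1$,
$$V_m(\mathbf f^0)=v+W_{m-1},\qquad V_m(\mathbf f^i)=v+c_2\epsilon+W_{m-1}.\tag{1}$$
Let $y^*=b\mathbf 1$ for $\mathbf f^0$, and $y^*=(b+\epsilon,b,\dots,b)$ for $\mathbf f^i$. Values on $\operatorname{supp}\chi_G$ are dominated by points $bg(u)$, and all other values are dominated by $y^*$. A set contained in $\operatorname{supp}\chi_G$ has hypervolume at most $v$. Any other set of size $m$ has at most $m-1$ members there, so its hypervolume is at most $\mathrm{HV}(\{y^*\})+W_{m-1}$. One solution with value $y^*$ and $m-1$ solutions in $G$ attain this bound, which proves (1).

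A batch that avoids $P_i$ has the same hypervolume under $\mathbf f^i$ as under $\mathbf f^0$. Hence (1) gives (c).

**The price is at most $\lambda$.** By (1), all these problems satisfy $V_M-V_{M-j}=W_{M-1}-W_{M-1-j}$ for $j\le M/2$. When $\kappa=\kappa_0$, Proposition 4.2 bounds this difference by $\lambda_Mj$. Choose
$$\kappa=\kappa_0\lambda/\lambda_M.$$
By proportionality, all the problems then lie in $\mathcal F_\lambda$.

**The price is at least $c_1\lambda$.** We show that
$$W_{m+1}-W_m\ge c_1\lambda\qquad(0\le m\le M).\tag{2}$$
Let $q=\lfloor M^{1/p}\rfloor+1$ and $S=(p+1)q$. There are at least $q^p>M$ vectors $a$ of $p+1$ positive integers with sum $S$. To each, attach the cube
$$E_a=\prod_{l=1}^{p+1}\Big(\frac{a_l-1/(p+1)}{S},\ \frac{a_l}{S}\Big].$$
If some $u\in\Delta$ dominated a point of $E_a$ and a point of $E_{a'}$, with $a\ne a'$, then
$$S=S\sum_lu_l>\sum_l\max\{a_l,a'_l\}-1\ge S,$$
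which is impossible.

Take $m$ points of $\Delta$ that attain $W_m$. Since there are more than $m$ cubes, some $E_a$ contains no point dominated by any of them. The point $a/S\in\Delta$ dominates all of $E_a$.

Now consider the map $\zeta\mapsto b(\zeta_1/2,1+\kappa\zeta_2,\zeta_3,\dots,\zeta_K)$ on $(0,1]^K$. It has Jacobian $b^K\kappa/2$ and takes values in $\{z_2>b\}$. The image of $\zeta$ lies in the box of $bg(u)$ exactly when $(\zeta_1,\dots,\zeta_{p+1})\preceq u$. Adding $a/S$ therefore newly covers the image of $E_a\times(0,1]^{K-p-1}$. This image has volume
$$\frac{b^K\kappa}{2}\big((p+1)S\big)^{-(p+1)}\ge c\,\kappa M^{-1-1/p}=\frac{c\,\kappa_0}{C_1}\,\lambda,$$
which proves (2).

Finally, a batch with $j\ge1$ members in $P$ has hypervolume at most $v+W_{M-j}$ under $\mathbf f^0$. By (1) and (2), its gap is at least $W_{M-1}-W_{M-j}\ge c_1\lambda(j-1)$. This is (a), since the case $j=0$ is trivial. ∎

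**Proof of Theorem 4.3.** Run the algorithm on $\mathbf f^0$. By (a), round $t\ge1$ has at most $1+r_t/(c_1\lambda)$ members in $P$. The expected number of evaluations in $P$, including round $0$, is therefore at most
$$n:=\min\{2MT,\ M+T+R/(c_1\lambda)\}\asymp\Psi_\lambda(T,R).\tag{3}$$
Note that $n\ge M$. Counting the members of $\hat X$ as well gives at most $2n$ visits to $P$ in expectation.

Take $L=\lceil(4n)^{1/d}\rceil$. Some $P_i$ is then visited with probability at most $1/2$. Couple the runs on $\mathbf f^0$ and $\mathbf f^i$ by using the same internal randomness. If the first run never visits $P_i$, the two runs coincide by (b), and $\hat X$ avoids $P_i$. By (c),
$$\mathbb E_{\mathbf f^i}s_T\ge c_2\epsilon/2\ge c\,n^{-\nu/d}.\qquad∎$$

### B.3 Posterior Uncertainty

Let $Q$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $\lfloor\nu\rfloor$. The following construction applies the barycentric spanners of Awerbuch and Kleinberg (2004) to local polynomials.

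**Lemma B.4 (Designs inside any set).** Let $A\subset\mathcal X$ be nonempty, and let $L\ge1$ be an integer. There are a set $Z\subset A$ with $|Z|\le QL^d$ and weights $\omega_z(x)$ such that, for all $x\in A$ and $g\in\mathcal H$,
$$\sum_{z\in Z}|\omega_z(x)|\le2Q,\qquad\Big|g(x)-\sum_{z\in Z}\omega_z(x)g(z)\Big|\le C\|g\|_{\mathcal H}L^{-\nu}.$$

*Proof.* Let $\|g\|_{\mathcal H}\le1$. Extend $g$ to $\mathbb R^d$ with bounded Sobolev norm, and split its Fourier transform at $|\xi|=L$. By Cauchy–Schwarz, the high-frequency part is uniformly at most
$$C\Big(\int_{|\xi|>L}|\xi|^{-2\nu-d}\,d\xi\Big)^{1/2}\le CL^{-\nu}.$$
Likewise, the derivatives of order $q=\lfloor\nu\rfloor+1$ of the low-frequency part are at most
$$C\Big(\int_{|\xi|\le L}|\xi|^{2q-2\nu-d}\,d\xi\Big)^{1/2}\le CL^{q-\nu}.$$
By Taylor's theorem, on each cube of side $1/L$, the function $g$ is within $CL^{-\nu}$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

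Partition $\mathcal X$ into $L^d$ such cubes, and let $\psi(x)\in\mathbb R^Q$ be the vector of monomials. For each cube $E$ that meets $A$, choose points $z\in A\cap E$ whose vectors $\psi(z)$ form a basis of the span of $\psi(A\cap E)$. Choose them so that the absolute determinant, computed within this span, is at least half its supremum. Let $Z$ collect all chosen points.

By Cramer's rule, each $\psi(x)$ with $x\in A\cap E$ is a combination of the basis vectors for $E$ with coefficients in $[-2,2]$. Take these coefficients as weights, and set the other weights to zero. The weights reproduce polynomials exactly, so the error is at most $(1+2Q)CL^{-\nu}$. ∎

**Lemma B.5 (Few evaluations are uncertain).** Let $\alpha=\nu/d$ and $\epsilon>0$. In any finite sequence in $\mathcal X$, at most $C\epsilon^{-1/\alpha}$ terms have noise-free posterior standard deviation at least $\epsilon$, given their predecessors.

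*Proof.* Suppose there are $n\ge1$ such terms. Delete all other terms, which can only increase the standard deviations. The Gram matrix $\Gamma$ of the remaining terms has determinant equal to the product of the successive posterior variances, so $\det\Gamma\ge\epsilon^{2n}$.

For every integer $j\ge1$, some set of at most $j$ points reduces the posterior standard deviation to at most $Cj^{-\alpha}$ everywhere. For $j\ge Q$, this is Lemma B.4 with $A=\mathcal X$ and $L=\lfloor(j/Q)^{1/d}\rfloor$. For $j<Q$, the empty set suffices.

Conditioning on this set writes $\Gamma$ as a sum of two positive semidefinite matrices. One has rank at most $j$, and the other has trace at most $Cnj^{-2\alpha}$. Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $\Gamma$. Weyl's inequality gives $\theta_{2j}\le Cnj^{-1-2\alpha}$ whenever $2j\le n$. Together with $\theta_1\le n$, this yields $\theta_i\le Cni^{-1-2\alpha}$ for all $i$. Using $n!\ge(n/e)^n$, we obtain
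$$\epsilon^{2n}\le(Cn)^n(n!)^{-1-2\alpha}\le\big(Ce^{1+2\alpha}n^{-2\alpha}\big)^n.$$
Solving for $n$ gives the claim. ∎

### B.4 Noise-free Regret of CHO-UCB-RS

**Lemma B.6 (Counting).** Fix $\alpha>0$ and $c_*>0$. Suppose that
$$n\ge c_*M\qquad\text{and}\qquad n\ge c_*t\min\{M,\ 1+(n^{-\alpha}+\eta)/\lambda\}.$$
Then $n\ge c\max\{N_\lambda(t),\Psi_\lambda(t,\eta t)\}$, where $c$ depends only on $c_*$ and $\alpha$.

*Proof.* If the minimum equals $M$, then $n\ge c_*Mt$, which suffices. Otherwise, $n$ is at least $c_*$ times each of $M$, $t$ and $\eta t/\lambda$, and also $n^{1+\alpha}\ge c_*t/\lambda$. Adding the resulting lower bounds on $n$ proves the claim. ∎

**Proof of Theorem 4.4.** **Regret in one round.** We have $\mathbf f\preceq\mathrm{UCB}\preceq\mathbf f+2B\sigma\mathbf 1$. By monotonicity of hypervolume and Lemma B.1,
$$V_m\le U_m\le H_{\mathbf f}(Y_m)+\gamma\,\sigma(Y_m)\qquad\text{for every }m.\tag{4}$$
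When the loop stops at $m$, we have $U_M-U_m\le2\gamma w_t+\eta$. Both $\sigma(Y_m)$ and $\sigma(Y_M)$ are at most $w_t$. Hence
$$r_t\le U_M-H_{\mathbf f}(Y_m)\le3\gamma w_t+\eta,\qquad V_M-H_{\mathbf f}(Y_M)\le\gamma w_t.\tag{5}$$

**Number of released slots.** Suppose $j_t+1\le M/2$. Then $m>1$, so the loop stopped because its second condition failed. By (4) and the definition of $\mathcal F_\lambda$,
$$2\gamma w_t+\eta<U_M-U_{m-1}\le V_M+\gamma w_t-V_{M-j_t-1}\le\gamma w_t+\lambda(j_t+1).$$
Thus $j_t+1\ge\min\{M/2,(\gamma w_t+\eta)/\lambda\}$ in every case. It follows that
$$\max\{1,j_t\}\ge c\min\{M,\ 1+(w_t+\eta)/\lambda\}.\tag{6}$$

**Rounds of large width are rare.** Let $\epsilon=w_{(t)}$ be the $t$-th largest of $w_1,\dots,w_T$, and suppose $\epsilon>0$. Choose rounds $\tau_1<\dots<\tau_t$ with $w_{\tau_i}\ge\epsilon$.

At the start of round $\tau_t$, some solution still has standard deviation at least $\epsilon$. Posterior variances decrease under conditioning. So every solution picked by uncertainty sampling before that round had standard deviation at least $\epsilon$ when it was picked.

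List all evaluations round by round. Within a round, put the solutions from uncertainty sampling first, in the order they were picked. If there are none, put first a member of $Y_M$ with the largest $\sigma$. Now count the terms that have standard deviation at least $\epsilon$, given their predecessors.

- Round $0$ supplies $M$ of them.
- Each round $\tau_i$ with $i<t$ supplies at least $\max\{1,j_{\tau_i}\}$ of them. If $j_{\tau_i}=0$, this holds because the batch is $Y_M$ and $\sigma(Y_M)=w_{\tau_i}$.

By (6), the count is at least $M$ and at least $ct\min\{M,1+(\epsilon+\eta)/\lambda\}$. By Lemma B.5, it is at most $C\epsilon^{-1/\alpha}$. Lemma B.6 with $n=\epsilon^{-1/\alpha}$ now gives
$$w_{(t)}\le C\min\{N_\lambda(t)^{-\alpha},\ \Psi_\lambda(t,\eta t)^{-\alpha}\}.$$
This also holds if $w_{(t)}=0$. Summing the first inequality of (5) bounds $R_T$. The second gives $s_T\le\gamma w_{(T)}$. ∎

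### B.5 Noise-free Minimax Regret

**Proof of Theorem 4.5.** **Lower bound in part 1.** Let an algorithm have worst-case expected cumulative regret $R=T\rho$. Let it recommend a uniformly random one of $X_1,\dots,X_T$. Its worst-case expected simple regret is then $\rho$, so Theorem 4.3 gives
$$\rho\ge c\,\Psi_\lambda(T,T\rho)^{-\alpha}.\tag{7}$$
Put $n_*=(T/\lambda)^{1/(1+\alpha)}$. There are two cases.

- If $\rho\le n_*^{-\alpha}$, then $T\rho/\lambda\le n_*$, so $\Psi_\lambda(T,T\rho)\le N_\lambda(T)$.
- Otherwise $\rho\ge(M+T+n_*)^{-\alpha}$, while (7) gives $\rho\ge c(MT)^{-\alpha}$.

In both cases $\rho\ge cN_\lambda(T)^{-\alpha}$. Applying this to the first $t$ rounds, for each $t\le T$, gives $R\ge c\Phi$.

**Upper bound in part 1.** By Theorem 4.4, it suffices to show that $\sum_{t\le T}N_\lambda(t)^{-\alpha}\le C\Lambda\Phi$. The $t$-th term is at most $\Phi/t$, which settles the case $\alpha=1$.

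For $\alpha\ne1$, replace $N_\lambda(t)$ by
$$\tilde N(t)=\min\big\{Mt,\ \max\{M,\ t,\ (t/\lambda)^{1/(1+\alpha)}\}\big\},$$
which changes it by a factor of at most $3$. Any two of these four monomials either coincide or cross at most once. Hence $\{1,\dots,T\}$ splits into at most seven intervals, on each of which $\tilde N(t)^{-\alpha}$ is a multiple of $t^{-\theta}$ with $\theta\in\{0,\alpha/(1+\alpha),\alpha\}$. Since $\theta\ne1$,
$$\sum_{t=t_1}^{t_2}t^{-\theta}\le C\max\{t_1^{1-\theta},t_2^{1-\theta}\}.$$
Each interval therefore contributes at most $C\Phi$.

If $\alpha<1$, then $tN_\lambda(t)^{-\alpha}=t^{1-\alpha}(t/N_\lambda(t))^\alpha$ is increasing in $t$. Thus $\Phi=TN_\lambda(T)^{-\alpha}$.

**Part 2.** With $\eta=R/(2T)$, Theorem 4.4 gives $R_T\le R/2+C_2\Lambda\Phi\le R$. It also gives $s_T\le C\,\Psi_\lambda(T,R/2)^{-\alpha}$, and $\Psi_\lambda(T,R/2)\ge\Psi_\lambda(T,R)/2$. Theorem 4.3 is the matching lower bound. ∎

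### B.6 Noisy Minimax Regret

Here $\alpha=\nu/(2\nu+d)$.

**Proof of Theorem 4.6, lower bounds.** We may assume $s\le R/T$, because otherwise recommending a uniformly random one of $X_1,\dots,X_T$ lowers $s$ to $R/T$.

Run the algorithm on $\mathbf f^0$. The expected number of evaluations in $P$ is at most the number $n$ in (3). By Lemma B.3(a), the expected number of members of $\hat X$ in $P$ is at most
$$m=\min\{M,\ 1+s/(c_1\lambda)\}.$$
Since $s\le R/T$, we have $mT\le n$. The assumption $T\ge M^{2\nu/d}$ now gives
$$m^{1+2\nu/d}\le mM^{2\nu/d}\le n.$$
Take $L=\lceil Cn^{1/(2\nu+d)}\rceil$, with $C$ large enough that
$$J=L^d\ge8m\qquad\text{and}\qquad\frac{n\epsilon^2}{\varsigma^2J}=\frac{c_0^2\,n}{\varsigma^2L^{2\nu+d}}\le\frac18.$$

Under $\mathbf f^0$, let $n_i$ be the expected number of evaluations in $P_i$, and let $\pi_i$ be the probability that $\hat X$ meets $P_i$. Then $\sum_i(n_i/n+\pi_i/m)\le2$. So some $i$ satisfies both $n_i\le2n/J$ and $\pi_i\le1/4$.

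By the chain rule and Lemma B.3(b), the Kullback–Leibler divergence of the run under $\mathbf f^0$ relative to the run under $\mathbf f^i$ is at most $n_i\epsilon^2/(2\varsigma^2)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Under $\mathbf f^i$, the recommendation thus avoids $P_i$ with probability at least $1/2$. Lemma B.3(c) gives
$$s\ge c_2\epsilon/2\ge c\,\Psi_\lambda(T,R)^{-\alpha}.$$
Since $s\le R/T$, inequality (7) holds with $\rho=R/T$. The case distinction after (7) then gives $R\ge cTN_\lambda(T)^{-\alpha}$. ∎

**Proof of Theorem 4.6, upper bounds.** We use phased elimination, as in Li and Scarlett (2022), but we eliminate whole batches. Put
$$n_\ell=2^\ell M,\qquad\epsilon_\ell=C_3\sqrt{\log(2MT)}\;n_\ell^{-\alpha},$$
where $C_3\ge2$ is a large constant. Let $\mathcal S_0$ be the family of all batches. Phase $\ell=0,1,\dots$ proceeds as follows.

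1. Let $A_\ell$ be the set of solutions that occur in some batch of $\mathcal S_\ell$. Apply Lemma B.4 to $A_\ell$ with $L=\lfloor(n_\ell/Q)^{1/(2\nu+d)}\rfloor$. Request $\lfloor L^{2\nu}\rfloor$ evaluations of each point of $Z$, which is at most $n_\ell$ in total. If $n_\ell<Q$, request none.
2. If $\ell=0$, make these evaluations in round $0$. If $\ell\ge1$, first play the leader $\hat X_\ell$. Then play a shortest list of batches from $\mathcal S_\ell$ that supplies the requested evaluations.
3. Round the sample means to the nearest multiples of $L^{-\nu}$, combine them with the weights of Lemma B.4, and clip to $[-B,B]$. This gives an estimate $\hat{\mathbf f}$ on $A_\ell$. If $n_\ell<Q$, use $\hat{\mathbf f}=0$.
4. Let $\hat V=\sup_{X\in\mathcal S_\ell}H_{\hat{\mathbf f}}(X)$. Put
$$\mathcal S_{\ell+1}=\{X\in\mathcal S_\ell:H_{\hat{\mathbf f}}(X)\ge\hat V-3\epsilon_\ell-\eta\},$$
and choose a leader $\hat X_{\ell+1}\in\mathcal S_\ell$ with $H_{\hat{\mathbf f}}(\hat X_{\ell+1})\ge\hat V-\epsilon_\ell$.

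After round $T$, recommend the leader played most recently. Rounding leaves only countably many histories, so all choices are measurable.

**Accuracy.** The schedule of a phase is fixed when the phase starts, so its sample means are conditionally Gaussian. At most $T+1$ phases are completed, each with at most $KM(T+1)$ sample means. By a union bound, with probability at least $1-1/(MT)$, each of these means has error at most $C\sqrt{\log(2MT)}\,L^{-\nu}$, for the $L$ of its phase.

On this event, Lemmas B.4 and B.1 give $|H_{\hat{\mathbf f}}-H_{\mathbf f}|\le\epsilon_\ell$ on $\mathcal S_\ell$ in every completed phase, provided $C_3$ is large enough. For $n_\ell<Q$, this follows from boundedness. We work on this event.

**Surviving batches.** Suppose that $\mathcal S_\ell$ contains every batch of gap at most $\epsilon_\ell+\eta$, as $\mathcal S_0$ does. Then $|\hat V-V_M|\le\epsilon_\ell$, and step 4 has three consequences.

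- Every batch of gap at most $\epsilon_\ell+\eta$ lies in $\mathcal S_{\ell+1}$.
- Every batch in $\mathcal S_{\ell+1}$ has gap at most $5\epsilon_\ell+\eta$.
- The leader $\hat X_{\ell+1}$ has gap at most $3\epsilon_\ell$.

Since $\epsilon_\ell$ decreases, these statements hold in every completed phase by induction.

**Length of a phase.** For $\ell\ge1$, let
$$j_\ell=\big\lfloor\min\{M/2,\ (\epsilon_{\ell-1}+\eta)/\lambda\}\big\rfloor,\qquad m_\ell=\max\{1,j_\ell\}.$$
An optimal set of size $M-j_\ell$, together with any $j_\ell$ solutions, has gap at most $\lambda j_\ell\le\epsilon_{\ell-1}+\eta$. It therefore lies in $\mathcal S_\ell$. Also, each requested solution lies in some batch of $\mathcal S_\ell$, by the definition of $A_\ell$.

Any $m_\ell$ requested evaluations can thus be made in one round, so phase $\ell$ lasts at most $1+\lceil n_\ell/m_\ell\rceil\le3n_\ell/m_\ell$ rounds. The sequence $m_\ell$ is nonincreasing and $n_\ell$ doubles. Hence a round $t\ge1$ in phase $\ell$ satisfies $t\le6n_\ell/m_\ell$. Since $\epsilon_{\ell-1}\ge n_\ell^{-\alpha}$, Lemma B.6 applies with $n=n_\ell$ and gives
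$$n_\ell\ge c\max\{N_\lambda(t),\Psi_\lambda(t,\eta t)\}.$$

**Regret.** The bounds on the gaps now give
$$r_t\le\eta+C\sqrt{\log(2MT)}\,N_\lambda(t)^{-\alpha},\qquad s_T\le C\sqrt{\log(2MT)}\,\Psi_\lambda(T,\eta T)^{-\alpha}.$$
Since $N_\lambda(t)\ge tN_\lambda(T)/T$ and $\alpha<1$, we have $\sum_{t\le T}N_\lambda(t)^{-\alpha}\le TN_\lambda(T)^{-\alpha}/(1-\alpha)$.

The failure event adds at most $D^K/(MT)\le D^K(MT)^{-\alpha}$ to each expected gap. Both $N_\lambda(T)$ and $\Psi_\lambda(T,\eta T)$ are at most $MT$, so this term is absorbed into the stated bounds. ∎
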